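\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\Delta}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Langevin Approximation with Point Ion Channels:\\ Voltage Clamp and Cauchy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{GT2}, Genadot and Thieullen attached a Langevin equation to the spatial stochastic Hodgkin-Huxley model with finitely many fast channels. They could define it only after spreading each channel over a width $\kappa>0$. We find its limit as $\kappa\to0$, for every fixed noise intensity. We assume that all transitions are fast, that the non-zero gating rates are bounded above and below, and that the conductance depends on the state of the channel. If the noise of a channel vanishes at some voltage, as it does for a single ionic species, the channel clamps the axon at that voltage. Otherwise, provided the rates saturate at large voltages, the channel imposes a Dirichlet condition given by a $1$-stable white noise, after subtraction of a constant which may diverge logarithmically. For voltage-independent rates this is an explicit Cauchy noise, whose law does not depend on the noise intensity. In each case the mean ionic current disappears from the limit.
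\end{abstract}

\section{Introduction}

In \cite{GT1,GT2}, Genadot and Thieullen studied a Piecewise Deterministic Markov Process (PDMP), introduced by Austin \cite{Austin}, in which the potential of an axon is driven by channels located at points $z_1,\dots,z_N$. When the channels switch at rates of order $1/\e$, the PDMP is close to an averaged equation. One would like to keep the noise by passing to a Langevin equation, as is done in finite dimension \cite{PTW}. Formally this equation is
\begin{equation}\label{formal}
du=\D u\,dt+\sum_{i=1}^N\delta_{z_i}\Big(f_i(u(z_i))\,dt+\sqrt\e\,\gamma_i(u(z_i))\,dB^i\Big).
\end{equation}
It is written down in \cite[equation (16)]{GT2} and left undefined. The Dirac masses are replaced there by mollifiers of a fixed width $\kappa$. The present paper determines what happens when $\kappa$ goes to zero.

The obstruction is that (\ref{formal}) is a critical singular equation. Its noise term is invariant under diffusive scaling around $z_i$, and the stochastic convolution has infinite variance at the very point where the coefficients have to be evaluated. We show that the mollified equations nevertheless have a limit, for every $\e>0$ and under the assumptions of Section \ref{Main}. The limit is a linear heat equation with a Dirichlet condition at each $z_i$. If $\gamma_i$ has a zero $v_i$, the condition is $u(z_i)=v_i$. If $\gamma_i$ is positive and asymptotically linear, then after a deterministic recentring the condition is $u(z_i)=\dot L^i$, where $L^i$ is a $1$-stable L\'evy process. In particular the limits $\e\to0$ and $\kappa\to0$ do not commute.

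Critical equations of this kind have mostly been studied with a noise that vanishes logarithmically with $\kappa$. For linear coefficients, (\ref{formal}) is a continuous version of the marginally relevant pinning model. Its weak coupling limits were found by Caravenna, Sun and Zygouras \cite{CSZ} below the critical window and by Wei and Yu \cite{WY} inside it. Nonlinear coefficients were treated at weak coupling, for the two-dimensional stochastic heat equation, by Dunlap and Gu \cite{DGu} and Dunlap and Graham \cite{DGr}.

Two works at fixed coupling are closest to ours. Giacomin, Lacoin and Toninelli \cite{GLT} proved that the marginal pinning model is delocalized at its annealed critical point. For $\gamma_i(x)=b|x|$ and $f_i=0$, the voltage clamp is the counterpart of their theorem. Dunlap and Mukherjee \cite{DM} showed that heat equations with independent additive and linear multiplicative noises, homogeneous in space, have Cauchy marginals in strong disorder. They leave nonlinear coefficients and process-level scaling limits open. Our main contribution is a functional stable limit theorem at fixed coupling, for point noise and a general class of nonlinear coefficients.

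The proof rests on a weak type $(1,1)$ inequality for the linear equation with an adapted volatility (Proposition \ref{weak}). We derive it by the fractional moment and change of measure method of \cite{DGLT,GLT}, in its size-biased form (see \cite{BCT}). The inequality shows that the drift, the other channels and the distant past are all negligible. The potential at a channel then splits into independent blocks. Their large values come from rare bursts, whose shape and rate we identify.

Sections \ref{Not} to \ref{Sing} fix the notations and recall the model. Section \ref{Main} states the results, and Section \ref{GF} the limit theorem for equations with memory which underlies them. Section \ref{Proofs} contains the proofs and Section \ref{Ex} two examples. The deterministic kernel estimates are in the Appendix.

\subsection{Notations}\label{Not}

Let $I=[0,1]$. We write $(\cdot,\cdot)$ for $L^2$ scalar products and $\D$ for the Laplacian on $I$ with zero Dirichlet conditions. The horizon $T$, the points $0<z_1<\dots<z_N<1$ and the initial condition $u_0\in H^1_0(I)$ are fixed. We denote by $\D_*$ the Laplacian with additional zero Dirichlet conditions at the $z_i$, and by $P_i(t,x)\geq0$ its Poisson kernels. Thus
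\[
e^{t\D_*}u_0(x)+\sum_i\int_0^tP_i(t-s,x)\,h_i(s)\,ds
\]
solves the heat equation off the $z_i$, with value $h_i$ at $z_i$.

We set $\jb x=\sqrt{1+x^2}$. Functions of time vanish at negative times, and $*$ is convolution in time. A right-continuous function $H$ of locally finite variation is identified with the signed measure such that $H([0,t])=H_t$. Its total variation is $\|H\|$. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\leq a\leq Cb$. We write $Y_n=O_\PP(y_n)$ when $Y_n/y_n$ is tight. For processes, $\Rightarrow$ means convergence in law in $L^1(0,T)$ together with convergence of the finite dimensional distributions.

\subsection{The model}\label{Mod}

Each channel has a finite state space $E$. At voltage $x$ it jumps from $\xi$ to $\zeta$ at rate $\alpha_{\xi\zeta}(x)/\e$. This is the all-fast case of \cite{GT2}, the only one that we consider. Each rate is Lipschitz, and is either identically zero or bounded between two positive constants. The chain is irreducible, with invariant law $\mu_x$. In state $\xi$ the channel carries the current
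\[
j_\xi(x)=\frac1N\,c_\xi(v_\xi-x).
\]
We assume that the conductances $c_\xi\geq0$ are not all equal. If $r_t(i)$ is the state of the $i$-th channel, the potential solves
\[
\partial_tu=\D u+\sum_ij_{r_t(i)}(u(z_i))\,\delta_{z_i}.
\]

\subsection{Singular perturbation and previous results}\label{Sing}

This PDMP is well defined \cite{Austin}. On $[0,T]$ it is bounded by a deterministic constant, and as $\e\to0$ it converges to the solution of
\begin{equation}\label{aver}
\partial_tu=\D u+\sum_if(u(z_i))\,\delta_{z_i},\qquad f(x)=\sum_\xi\mu_x(\xi)j_\xi(x),
\end{equation}
see \cite{GT1}. Let $\Phi(x)$ solve $\sum_\zeta\alpha_{\xi\zeta}(\Phi_\zeta-\Phi_\xi)=f-j_\xi$. The asymptotic variance of the current is
\begin{equation}\label{var}
\gamma(x)^2=\sum_{\xi,\zeta}\mu_x(\xi)\,\alpha_{\xi\zeta}(x)\,\big(\Phi_\zeta(x)-\Phi_\xi(x)\big)^2.
\end{equation}
Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and put $\phi_i=\kappa^{-1}\varphi((\cdot-z_i)/\kappa)$. Up to normalizing constants, the Langevin approximation of \cite{GT2} is the It\^o equation
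\begin{equation}\label{lang}
du^\kappa=\D u^\kappa dt+\sum_i\phi_i\Big(f_i(V^i)\,dt+\sqrt\e\,\gamma_i(V^i)\,dB^i\Big),\qquad V^i=(u^\kappa,\phi_i),\quad u^\kappa_0=u_0,
\end{equation}
with $f_i=f$, $\gamma_i=\gamma$ and independent Brownian motions $B^i$. Theorem 3 of \cite{GT2} concerns its limit as $\e\to0$ with $\kappa$ fixed.

\section{Main results}\label{Main}

\subsection{The limit of point channels}

We treat (\ref{lang}) with general coefficients. Throughout, the $f_i$ and $\gamma_i$ are locally Lipschitz, $|f_i(x)|\leq C\jb x$, and each $\gamma_i$ is of one of two types.
\begin{itemize}
\item[(S)] There is $v_i\in\R$ such that $\gamma_i(x)\asymp|x-v_i|$.
\item[(M)] $\gamma_i$ is positive and globally Lipschitz, and there are slopes $b_i^\pm>0$ such that $\gamma_i(x)=b_i^\pm|x|+O(1)$ as $x\to\pm\infty$.
\end{itemize}
Then (\ref{lang}) has a unique global solution in $L^2(I)$, see \cite{DPZ}.

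These two types arise from the model as follows. The right side of (\ref{var}) is a quadratic form in $j\in\R^E$ which vanishes exactly on the constants. It depends smoothly on the non-zero rates, and these range over a compact set. If $j(v)$ is constant on $E$ for some $v$, then $\gamma$ is therefore of type (S). This covers all channels with a single reversal potential and all two-state channels. Otherwise $\gamma>0$, which is the typical case of a site with mixed ionic species. Then $\gamma$ is of type (M) as soon as the rates saturate, in the sense that $|\alpha_{\xi\zeta}'(x)|\leq C\jb x^{-2}$.

We call \emph{$1$-stable process with weights $c^\pm$} the L\'evy process $L$ such that
\[
\EE e^{\mathrm i\theta L_t}=\exp\Big(t\int\big(e^{\mathrm i\theta y}-1-\mathrm i\theta y1_{|y|\leq1}\big)\,\frac{c^+1_{y>0}+c^-1_{y<0}}{y^2}\,dy\Big).
\]

\begin{theorem}\label{T1}
Fix $\e>0$. There are numbers $a_i(\kappa)$ and independent processes $L^i$ such that, as $\kappa\to0$,
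\[
\Big(\int_0^t\big(V^i_s-a_i(\kappa)\big)\,ds\Big)_{i\leq N}\ \Rightarrow\ (L^i_t)_{i\leq N}.
\]
\begin{enumerate}
\item If $\gamma_i$ is of type (S), then $a_i=v_i$, $L^i=0$, and $\int_0^T|V^i_t-v_i|\,dt\to0$ in probability.
\item If $\gamma_i$ is of type (M), then $L^i$ is $1$-stable with weights $c_i^\pm\in(0,\infty)$, and
\[
a_i(\kappa)=\big(c_i^+-c_i^-+o(1)\big)\log\kappa^{-2}.
\]
The quantities $a_i(\kappa)$ and $c_i^\pm$ depend only on $\sqrt\e\gamma_i$ and $\varphi$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Fix $\e>0$ and a compact set $\mathcal K\subset I\setminus\{z_1,\dots,z_N\}$. As $\kappa\to0$,
\[
u^\kappa_t(x)-\sum_ia_i(\kappa)\int_0^tP_i(s,x)\,ds\ \longrightarrow\ e^{t\D_*}u_0(x)+\sum_i\int_0^tP_i(t-s,x)\,dL^i_s
\]
in law in $\mathcal C([0,T]\times\mathcal K)$. In particular, if all the $\gamma_i$ are of type (S), then $u^\kappa$ converges in probability to the solution of the heat equation with the conditions $u(z_i)=v_i$.
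\end{theorem}

The limit is a heat equation with white noise Dirichlet data; see \cite{BGPR} for such equations. When the gating rates are constant, $\gamma^2$ is a quadratic polynomial. The limit is then read off from its complex roots $v\pm\mathrm i\rho$.

\begin{theorem}\label{T3}
Suppose that $\gamma_i(x)^2=b^2((x-v)^2+\rho^2)$ with $b,\rho>0$. Then one can take $a_i(\kappa)=v$, and $L^i$ is the Cauchy process with $\EE e^{\mathrm i\theta L^i_t}=e^{-\rho t|\theta|}$. This holds whatever the values of $\e$, $b$, $f_i$ and $\varphi$.
\end{theorem}

For small $\e$ these effects require an exponentially small $\kappa$. To see this, let $\bar V$ be the solution for $\e=0$, which is bounded uniformly in $\kappa$, and let $m(t)=\sup_{s\leq t}\EE|V_s-\bar V_s|^2$. Since $0\leq(\phi_i,e^{t\D}\phi_j)\leq C(t+\kappa^2)^{-1/2}$, the mild form of (\ref{lang}) gives
\[
m(t)\leq C\int_0^t(t-s)^{-1/2}m(s)\,ds+C\e\log(1/\kappa)\,(1+m(t)).
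\]
By Gronwall's lemma, $m(T)\leq C\e\log(1/\kappa)$ when the right side is small. We do not study the intermediate regime $\e\log(1/\kappa)\asymp1$.

\subsection{General Framework}\label{GF}

Let $K$ be continuous on $\R_+$. Put $\bar K(t)=\int_t^\infty K$ and $q=\bar K(0)$, and let $p$ solve $p'=K*p-qp$ with $p(0)=1$. We assume
\begin{equation}\label{K}
K(t)\asymp(1+t)^{-3/2},\qquad p(t)\leq C(1+t)^{-1/2}.
\end{equation}
Define the \emph{mass} of a path $X$ by
\[
\M_t(X)=X_t+(\bar K*X)_t .
\]
Note that $\M_t(1)\leq C\sqrt t$ for $t\geq1$. We study the equation
\begin{equation}\label{R}
\M_t(X)=H_t+\int_0^t\sigma(X_s)\,dB_s ,
\end{equation}
where the \emph{input} $H$ is adapted and of locally finite variation. In differential form it reads
\[
dX=(K*X-qX)\,dt+dH+\sigma(X)\,dB.
\]
Since $\M(p)=1$, it is also the Volterra equation $X=p*(dH+\sigma(X)\,dB)$. The solution with $H=0$ is called the \emph{free solution}.

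\begin{theorem}\label{T4}
Assume (\ref{K}). Let $\sigma$ be of type (M) with slopes $b_\pm$, and let $X$ be the free solution. The limit
\[
\Lambda(\sigma)=\lim_{t\to\infty}t^{-1}\,\EE\M_t(X^+)
\]
exists in $(0,\infty)$. There are numbers $a(n)=(c^+-c^-+o(1))\log n$ such that
\[
\frac1n\int_0^{nt}(X_s-a(n))\,ds\ \Rightarrow\ L_t\qquad(n\to\infty),
\]
where $L$ is $1$-stable with weights
\begin{equation}\label{weights}
c^\pm=\frac{\Lambda(\sigma)}{\pi\,\Lambda(b_\pm\jb\cdot)}.
\end{equation}
Moreover $\Lambda(b\jb\cdot)\leq b^2/4$ for all $b>0$.
\end{theorem}

The weights in Theorem \ref{T1} are given by (\ref{weights}) with $\sigma=\|\varphi\|_{L^2}^2\sqrt\e\,\gamma_i$. They are equal when the two slopes are equal. If $b_-$ is fixed and $b_+$ is small enough, then $c^+>c^-$, so the logarithmic divergence does occur.

\section{Proofs}\label{Proofs}

We first reduce (\ref{lang}) to (\ref{R}) and study the linear equation. Sections \ref{Tight} to \ref{Id} compute the tails of $\int_0^RX$ for the free solution. Section \ref{Conv} proves convergence, with weights $c^\pm\geq0$. Section \ref{Const} shows that the weights are positive and proves (\ref{weights}) and Theorem \ref{T3}.

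\subsection{Reduction to an equation with memory}

Let $k(t)=(\varphi,e^{t\partial_x^2}\varphi)$, computed on the whole line. Put $k^\kappa(t)=\kappa^{-1}k(t/\kappa^2)$, and let $\mathbf k^\kappa(t)$ be the matrix with entries $(\phi_i,e^{t\D}\phi_j)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{kernels}
\begin{enumerate}
\item The function $p=k/k(0)$ is associated with a kernel $K$ satisfying (\ref{K}).
\item We have $\mathbf k^\kappa=k^\kappa\,\mathrm{Id}-k^\kappa*\Gamma^\kappa*\mathbf k^\kappa$, where the matrix $\Gamma^\kappa$ is bounded on $[0,T]$ uniformly in small $\kappa$.
\item For $x\in\mathcal K$ we have $e^{t\D}\phi_i(x)=\sum_j(P^\kappa_j(\cdot,x)*\mathbf k^\kappa_{ji})(t)$, where $P_j^\kappa(0,x)=0$. Both $P_j^\kappa-P_j$ and its time derivative are $O(\kappa)$, uniformly on $[0,T]\times\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{reduc}
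Let $n=\kappa^{-2}$. The process $X^i_t=V^i_{t/n}$ solves (\ref{R}) with the coefficient $\sigma_i=k(0)\sqrt\e\,\gamma_i$, the Brownian motion $\sqrt nB^i_{t/n}$, and an input $H^i$ such that
\begin{equation}\label{input}
|H^i|([0,t])\leq C\sqrt n\,\Big(1+\frac1n\sum_j\int_0^t|X^j_s|\,ds\Big),\qquad t\leq nT.
\end{equation}
\end{proposition}

\begin{proof}
Put $h^i_t=(e^{t\D}u_0,\phi_i)$ and $d\Xi^i=f_i(V^i)\,dt+\sqrt\e\gamma_i(V^i)\,dB^i$. By the mild form of (\ref{lang}) and Lemma \ref{kernels},
\[
V-h=\mathbf k^\kappa*d\Xi=k^\kappa*\big(d\Xi-\Gamma^\kappa*(V-h)\,dt\big).
\]
After rescaling time, this is (\ref{R}) with
\[
H^i_t=\M_t(h^i_{\cdot/n})+k(0)\sqrt n\int_0^{t/n}\Big(f_i(V^i_s)-\big(\Gamma^\kappa*(V-h)\big)^i_s\Big)\,ds.
\]
Since $\|\D e^{t\D}u_0\|_\infty\leq Ct^{-3/4}$, the variation of $h^i$ on $[0,T]$ is bounded uniformly in $\kappa$. The first term thus has variation at most $C\M_{nT}(1)\leq C\sqrt n$. For the second, use the linear growth of $f_i$ and the bound on $\Gamma^\kappa$.
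\end{proof}

\subsection{The linear equation}\label{Lin}

Let $\beta$ be a progressive process with values in $[\beta_0,1/\beta_0]$, where $\beta_0>0$, and consider
\begin{equation}\label{L}
\M_t(D)=H_t+\int_0^t\beta_sD_s\,dB_s .
\end{equation}
In this section the constants depend only on $K$ and $\beta_0$. All estimates also hold conditionally on $\F_0$, with the same proofs.

Put $Y=\int\beta\,dB-\frac12\int\beta^2dt$. Variation of constants gives
\begin{equation}\label{voc}
D_t=\int_{[0,t]}e^{Y_t-Y_s-q(t-s)}\big((K*D)_s\,ds+dH_s\big).
\end{equation}
We introduce an auxiliary process $\chi$ with values in $\{0,1\}$. Under $\bP_s$ it vanishes before time $s$. From time $s$ on, it alternates between independent periods in state $1$, exponential with parameter $q$, and periods in state $0$, with density $K/q$. Then $\bE_s\chi_t=p(t-s)$. Iterating (\ref{voc}) path by path yields
\[
D_t=\int_{[0,t]}Z_{s,t}\,dH_s,\qquad Z_{s,t}=\bE_s[\chi_t\,\mathcal E_t],\qquad\mathcal E_t=\exp\int_0^t\chi\,dY .
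\]
For each fixed path $\chi$, the process $\mathcal E$ is a martingale with mean one.

Let $d_r=\inf\{t\geq r:\chi_t=1\}$. For a measure $\mu$ on $[0,r)$, define a measure on $[r,\infty)$ by
\[
\mathcal T_r\mu=\int\bE_s[\mathcal E_r;\,d_r\in\cdot\,]\,\mu(ds).
\]
By the renewal property of $\chi$, the inputs $\mu$ and $\mathcal T_r\mu$ give the same solution on $[r,\infty)$.

\begin{lemma}\label{frac}
Let $J_k=[k\ell,(k+1)\ell)$, let $\mu$ be a probability measure on $J_0$, and put $A_k=\mathcal T_{2\ell}\mu(J_k)$. Then $\sum_{k\geq2}\EE A_k^{3/4}\to0$ as $\ell\to\infty$, uniformly in $\mu$ and $\beta$.
\end{lemma}

\begin{proof}
For $k\geq3$,
\begin{equation}\label{jump}
\EE A_k=\int\mu(ds)\int_s^{2\ell}p(r-s)\int_{J_k}K(t-r)\,dt\,dr\leq Ck^{-3/2}.
\end{equation}
Hence $\EE A_k^{3/4}\leq Ck^{-9/8}$. By dominated convergence it is enough to prove that $\EE A^{3/4}\to0$, where $A=\sum_kA_k=\bE_\mu\mathcal E_{2\ell}$.

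As in \cite{GLT} we use a quadratic statistic. With $w(t)=(1+t)^{-1/2}$, set
\[
\Q=\int_0^{2\ell}(w*dB)_t\,dB_t,\qquad G=\big\{\Q>\sqrt\ell\,(\log\ell)^{3/4}\big\}.
\]
Since $\EE\Q^2\leq C\ell\log\ell$, we have $\PP(G)\to0$. Let $\tilde\PP$ have density $\mathcal E_{2\ell}$ with respect to $\bP_\mu\otimes\PP$. H\"older's inequality gives
\[
\EE A^{3/4}\leq\PP(G)^{1/4}+\tilde\PP(G^c)^{3/4}.
\]
Under $\tilde\PP$ the law of $\chi$ is $\bP_\mu$. Given $\chi$, the process $B'=B-\int\beta\chi\,dt$ is a Brownian motion. Write
\[
\Q=\int(w*dB')\,dB'+\int(w*\beta\chi)\,dB'+\int\beta\chi\,(w*dB')\,dt+\int\beta\chi\,(w*\beta\chi)\,dt .
\]
The first term has second moment at most $C\ell\log\ell$. We have $\bE_s[\chi_r\chi_{r'}]=p(r-s)p(r'-r)$ for $r<r'$, and $w*p\leq C$. Hence $\bE_\mu(w*\chi)_t^2\leq C$, and the second term has second moment at most $C\ell$. The absolute value of the third term has mean at most $C\sqrt{\log\ell}\,\bE_\mu\int_0^{2\ell}\chi\leq C\sqrt{\ell\log\ell}$.

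It remains to bound the fourth term from below. Let $\tau_a$ be the time needed by $\chi$, from its start, to spend a duration $a$ in state $1$. This is a subordinator with drift $1$ and L\'evy density $K$. Truncating its jumps gives
\[
\bP(\tau_r>\vartheta r^2)\leq C\vartheta^{-1/2},\qquad r,\vartheta\geq1.
\]
Fix $\vartheta$ and put $m=\sqrt{\ell/\vartheta}$. On $\{\tau_m\leq\ell\}$ the fourth term is at least
\[
\beta_0^2\int_0^{m/2}\!\!\int_1^{m/2}w(\tau_{a+r}-\tau_a)\,dr\,da\geq\frac{\beta_0^2}{\sqrt{2\vartheta}}\int_0^{m/2}\!\!\int_1^{m/2}1_{\tau_{a+r}-\tau_a\leq\vartheta r^2}\,\frac{dr}r\,da .
\]
Apply Markov's inequality to the integral of the complementary indicator. With probability at least $1-C\vartheta^{-1/2}$, the fourth term exceeds $c_\vartheta\sqrt\ell\log\ell$. Letting $\ell\to\infty$ and then $\vartheta\to\infty$ shows that $\tilde\PP(G^c)\to0$.
\end{proof}

\begin{proposition}[Weak type inequality]\label{weak}
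Let $D$ solve (\ref{L}) and put $D_k^*=\sup_{[k,k+1)}|D|$. For all $y>0$,
\begin{align}
\sum_{k\geq0}\PP(D^*_k>y)&\leq\frac Cy\,\EE\|H\|,\label{w1}\\
\sum_{k\geq0}\EE(D_k^*)^{3/4}&\leq C\sum_{k\geq0}\big(\EE|H|([k,k+1))\big)^{3/4}.\label{w2}
\end{align}
\end{proposition}

\begin{proof}
As $Z_{s,t}\geq0$, we may assume that $H$ is a positive measure, with $\EE\|H\|<\infty$. Fix an integer $\ell$ for which the sum in Lemma \ref{frac} is at most $1/2$. It suffices to prove both bounds with the intervals $J_k$ in place of $[k,k+1)$.

Let $H^{(k)}$ be the restriction of $H$ to $J_k$. Define $\mu_k$ recursively as the restriction to $J_k$ of
\[
\sum_{j\leq k-1}\mathcal T_{(j+1)\ell}H^{(j)}+\sum_{j\leq k-2}\mathcal T_{(j+2)\ell}\,\mu_j .
\]
The measure $\mu_k$ is $\F_{k\ell}$-measurable, and $m_k=\|\mu_k\|$ is integrable. Summing the definitions of $\mu_0,\dots,\mu_k$ and using the property of $\mathcal T_r$, we get
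\begin{equation}\label{three}
D_t=\int_{[0,t]}Z_{s,t}\,\big(H^{(k)}+\mu_k+\mu_{k-1}\big)(ds),\qquad t\in J_k .
\end{equation}

The function $\psi(m)=m\wedge y^{1/4}m^{3/4}$ is subadditive, and $\mathcal T_r$ preserves the mean mass. Lemma \ref{frac}, applied conditionally on $\F_{j\ell}$, gives for every $k_1$
\[
\sum_{k\leq k_1}\EE\psi(m_k)\leq\EE\|H\|+\sum_{j\leq k_1}\EE\Big[m_j\wedge\tfrac12y^{1/4}m_j^{3/4}\Big].
\]
The difference $\psi(m)-m\wedge\frac12y^{1/4}m^{3/4}$ is nonnegative, and is at least $y/2$ when $m\geq y$. Therefore $\sum_k\PP(m_k\geq y)\leq2\EE\|H\|/y$ for all $y$. Integrating this bound gives
\begin{equation}\label{m1}
\sum_k\EE\big[1\wedge(m_k/y)^2\big]\leq4\,\EE\|H\|/y .
\end{equation}
As in (\ref{jump}), $\EE\,\mathcal T_{(j+1)\ell}H^{(j)}(J_k)\leq C(k-j)^{-3/2}\EE\|H^{(j)}\|$. The same argument with $\psi(m)=m^{3/4}$ thus yields
\begin{equation}\label{m2}
\sum_k\EE m_k^{3/4}\leq C\sum_j\big(\EE\|H^{(j)}\|\big)^{3/4}.
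\end{equation}

Finally, bound $Z_{s,t}$ by $\bE_s\mathcal E_t$ in (\ref{three}). The contribution of $H^{(k)}$ is dominated by a nonnegative submartingale of mean at most $\EE\|H^{(k)}\|$. Its supremum exceeds $y$ with probability at most $\EE\|H^{(k)}\|/y$, and so has a moment of order $3/4$ at most $C(\EE\|H^{(k)}\|)^{3/4}$. The contribution of $\mu_j$ on $J_j\cup J_{j+1}$ is dominated by a martingale whose supremum has conditional second moment at most $Cm_j^2$. We conclude by (\ref{m1}) and (\ref{m2}).
\end{proof}

In particular, integrating (\ref{w1}) over $y\in[1/t,x]$, we have for $t,x\geq2$
\begin{equation}\label{cor}
\PP(\sup|D|>x)\leq\frac Cx\,\EE\|H\|,\qquad\EE\int_0^t|D_s|\wedge x\,ds\leq1+C\,\EE\|H\|\log(xt).
\end{equation}

\subsection{Tightness estimates}\label{Tight}

Until the end of Section \ref{Id}, $\sigma$ is of type (M) and $X$ is the free solution. Thus $\sigma(x)\asymp\jb x$, and $X$ has moments of all orders on bounded time intervals. We begin with two tools.

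\medskip\noindent\emph{Convexity.} Suppose that $d\M(D)=\varsigma\,dB$ on some time interval. If $\psi$ is convex and $\mathcal C^2$ with $\psi(0)=0$, then on that interval
\begin{equation}\label{convex}
d\M(\psi(D))\leq\psi'(D)\,\varsigma\,dB+\tfrac12\psi''(D)\,\varsigma^2dt .
\end{equation}
Indeed, by It\^o's formula the right side minus the left side equals
\[
\int_0^\infty K(s)\big[\psi(D_{t-s})-\psi(D_t)-\psi'(D_t)(D_{t-s}-D_t)\big]\,ds\,dt .
\]

\medskip\noindent\emph{Coupling.} We want the difference of two solutions to solve (\ref{L}), even where $\sigma$ is flat. Let $\omega(r)=(4/\pi)^{1/4}e^{-2r^2}$ and
\[
\vec\sigma(x)=\sigma(x)\,\omega(\cdot-\operatorname{arsinh}x)\in L^2(\R).
\]
Then $\|\vec\sigma(x)\|=\sigma(x)$. With $r=|\operatorname{arsinh}x-\operatorname{arsinh}y|$, we have
\[
\|\vec\sigma(x)-\vec\sigma(y)\|^2=(\sigma(x)-\sigma(y))^2+2\sigma(x)\sigma(y)(1-e^{-r^2}),\qquad|x-y|=(\jb x+\jb y)\tanh\tfrac r2 .
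\]
If $r\leq1$, then $\jb x\asymp\jb y$. The second summand is then comparable to $|x-y|^2$, and the first is at most $C|x-y|^2$. If $r>1$, both the sum and $|x-y|^2$ are comparable to $\jb x^2+\jb y^2$. Hence
\[
\|\vec\sigma(x)-\vec\sigma(y)\|\asymp|x-y|.
\]
Replacing $\sigma(X)\,dB$ by $(\vec\sigma(X),d\mathbf B)$, with $\mathbf B$ a cylindrical Wiener process, does not change the law of a solution. The difference of two solutions of (\ref{R}) driven by the same $\mathbf B$ solves (\ref{L}), for a suitable $\beta$ and a suitable Brownian motion. Its input is the difference of the two inputs.

\begin{lemma}\label{flux}
The limit $\Lambda=\Lambda(\sigma)$ exists in $[0,\infty)$.
\end{lemma}

\begin{proof}
Since $\EE\M_t(X)=0$, we have $\EE\M_t(X^+)=\EE\M_t(X^-)=\frac12\EE\M_t(|X|)$. Let $X'$ vanish up to time $t$ and then evolve as a free solution, with the same noise as $X$. Apply (\ref{convex}) after time $t$ to $D=X-X'$ and $\psi(x)=\sqrt{x^2+\delta^2}-\delta$, and let $\delta\to0$. This gives $\EE\M_{t+s}(|D|)\leq\EE\M_t(|X|)$. Hence $t\mapsto\EE\M_t(|X|)$ is subadditive. It is also locally bounded.
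\end{proof}

\begin{proposition}\label{apriori}
Let $R\geq1$ be an integer, $y>0$, $x\geq R^2$ and $\eta\in(0,1]$. Then
\begin{gather}
\sum_{k\leq R}\PP\Big(\sup_{[k,k+1]}|X|>y\Big)\leq\frac{CR}y,\label{a1}\\
\PP\Big(\int_0^R|X|>x\Big)\leq\frac{CR}x,\qquad\PP\Big(\int_0^R|X|\wedge\eta x>\eta^{1/12}x\Big)\leq C\eta^{1/12}\,\frac Rx.\label{a2}
\end{gather}
\end{proposition}

\begin{proof}
Let $\xi$ be an independent Brownian motion reflected in $[1,2]$, and put $W=\jb X-1+\xi$. Then $|X|\leq W\leq|X|+2$. The bracket of $\M(W)$ has density $\sigma(X)^2X^2\jb X^{-2}+1\asymp W^2$, so $W$ solves an equation (\ref{L}). By (\ref{convex}), the positive part of its input satisfies $\EE[H^+([k,k+1))\,|\,\F_k]\leq C$. Keeping only $H^+$, and cutting it at time $R+1$, we obtain from (\ref{w1}) the bound (\ref{a1}) for $W$, and hence for $X$.

Let $\tau=R\wedge\inf\{t:|X_t|\geq x\}$. Let $w_k$ be the supremum of $W^{3/4}$ on $[k,k+1)\cap[0,\tau)$, with $w_k=0$ if this set is empty. Put $A=\sum_kw_k$, a bounded variable. By (\ref{a1}) for $W$,
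\[
\sum_k\EE w_k^2\leq CR\sqrt x .
\]
For $k\geq1$, the process $W1_{[k,\infty)}$ solves (\ref{L}) with input
\[
W_k\delta_k+1_{t>k}\Big(\int_0^kK(t-s)W_s\,ds\;dt+dH_t\Big).
\]
We apply (\ref{w2}) conditionally on $\F_k$, on the event $\{\tau>k\}$. Since $\sum_{j\geq k}(j-i)^{-9/8}\leq C(k-i)^{-1/8}$, we find
\[
\EE\Big[\sum_{j\geq k}w_j\,\Big|\,\F_k\Big]\leq CR+C\sum_{i<k}(k-i)^{-1/8}w_i .
\]
Now $w_k$ is $\F_{k+1}$-measurable. For any integer $m\geq1$, separating the pairs with $k-i\leq m$ from the others,
\begin{align*}
\EE A^2&\leq CR\,\EE A+C\sum_{i\leq k}(k+1-i)^{-1/8}\,\EE w_iw_k\\
&\leq CR\,\EE A+CmR\sqrt x+Cm^{-1/8}\,\EE A^2 .
\end{align*}
With $m$ large this gives $\EE A^2\leq C(R^2+R\sqrt x)\leq CR\sqrt x$.

We have $\PP(\tau<R)\leq CR/x$. On $\{\tau=R\}$, $\int_0^R|X|\wedge a\leq a^{1/4}A$ for every $a>0$. Chebyshev's inequality with $a=x$ proves the first part of (\ref{a2}). For the second, define $\tau$ with the level $x\eta^{-1/2}$ and take $a=\eta x$. The resulting bound is $C(\eta^{1/2}+\eta^{1/4-1/6})R/x$.
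\end{proof}

We say that an integer $R$ is \emph{good} if $\EE\M_R(|X|\wedge R^{20})\leq R^{2/3}$. By (\ref{a1}), the sum of these expectations over $R\in[R_0,2R_0]$ is at most $CR_0^{3/2}\log R_0$. So $[R_0,2R_0]$ contains a good integer when $R_0$ is large. For good $R$, (\ref{a1}) also gives
\begin{equation}\label{good}
\EE\big[\M_R(|X|)\wedge R^{15}\big]\leq CR^{2/3}.
\end{equation}

\subsection{Bursts of the linear equation}\label{Burst}

Fix $\eta\in(0,1]$ and a bounded Lipschitz function $\Psi$ with $\Psi(0)=0$. For a path $Z$, set
\begin{equation}\label{Fdef}
F(Z)=\Psi\Big(\int_0^\infty\operatorname{sgn}(Z_t)\,(|Z_t|-\eta)^+dt\Big).
\end{equation}
In Propositions \ref{burst} and \ref{block}, constants may depend on $F$. If $\sup|Z-Z'|\leq\delta\leq\eta/2$, then
\begin{equation}\label{cont}
|F(Z)-F(Z')|\leq C\delta\,\mathrm{Leb}\{|Z|>\eta/2\}.
\end{equation}
For $b>0$ and a probability measure $\mu$ on $\R_+$, let $Z^\mu$ solve (\ref{L}) with $\beta\equiv b$ and $H=\mu$. The next result says that a burst forgets how it started.

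\begin{proposition}\label{burst}
As $x\to\infty$, the quantity $g_x(\mu)=x\,\EE F(Z^\mu/x)$ converges, uniformly in $\mu$, to a limit $\mathbf n_b(F)$ which does not depend on $\mu$.
\end{proposition}

\begin{proof}
Write $Z=Z^\mu$. The process
\[
M_t=\M_t(Z)+\mu((t,\infty))=1+b\int_0^tZ\,dB
\]
is a continuous martingale, and $0\leq Z\leq M$. It tends to $0$ almost surely. Indeed, if $\mu$ has compact support, (\ref{w2}) shows that $Z$ is integrable and tends to $0$. The general case follows by linearity, since the part of $M$ due to $\mu1_{(t_0,\infty)}$ has mean $\mu((t_0,\infty))$. Hence the hitting time $\tau_a$ of $a\geq1$ by $M$ is finite with probability $1/a$. In particular $|g_x|\leq C$.

After a stopping time $\tau$, the process $Z_{\tau+\cdot}$ solves the same equation with the input
\[
\mu_\tau(ds)=Z_\tau\delta_0(ds)+\int_0^\tau K(\tau+s-r)Z_r\,dr\;ds+1_{s>0}\,\mu(\tau+ds),
\]
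whose mass is $M_\tau$. Let $\Pi_a(\mu,\cdot)$ be the law of $\mu_{\tau_a}/a$ given $\tau_a<\infty$. Since $Z\leq a$ before $\tau_a$,
\begin{equation}\label{markov}
g_x=\Pi_a\,g_{x/a},\qquad1\leq a\leq\eta x .
\end{equation}
By (\ref{cont}) and (\ref{w1}), $|g_x(\mu)-g_x(\mu')|\leq C\delta+C\|\mu-\mu'\|/\delta$ for all $\delta\leq\eta/2$. Hence
\begin{equation}\label{holder}
|g_x(\mu)-g_x(\mu')|\leq C\|\mu-\mu'\|^{1/2}.
\end{equation}

We claim that for each $a>3$ there is $p_a>0$ such that, for every $\mu$,
\begin{equation}\label{doeblin}
\Pi_a\big(\mu,\{\nu:\|\nu-\delta_0\|\leq6/a\}\big)\geq p_a .
\end{equation}
Let $\tau$ be the exit time of $M$ from $(1/2,2)$ and let $\zeta=\inf\{t:Z_t\geq y_0\}$. By (\ref{w1}),
\[
\tfrac14\PP(\tau\leq\zeta)\leq\EE(M_{\tau\wedge\zeta}-1)^2\leq b^2\,\EE\int_0^\infty(Z\wedge y_0)^2dt\leq Cy_0 .
\]
Fix $y_0$, independent of $\mu$, so that $\PP(\zeta<\tau)\geq1/2$. On this event (\ref{voc}) gives $M_t\geq Z_t\geq y_0e^{Y_t-Y_\zeta-q(t-\zeta)}$ for $t\geq\zeta$. So $\tau_a\leq\zeta+1/(qa)$ with a conditional probability bounded below uniformly in $\mu$. Since $d(M-Z)\leq qZ\,dt$, we then have $M_{\tau_a}-Z_{\tau_a}\leq3$. This proves (\ref{doeblin}).

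We finish with Doeblin's coupling argument. Run two independent chains $(\nu_j)$ and $(\nu'_j)$ with kernel $\Pi_a$, from arbitrary starting points. If $a^k\leq\eta x$, then $g_{x/a^j}(\nu_j)-g_{x/a^j}(\nu_j')$ is a bounded martingale for $j\leq k$, by (\ref{markov}). Stop it when both chains are within $6/a$ of $\delta_0$. By (\ref{holder}) and (\ref{doeblin}),
\[
\sup g_x-\inf g_x\leq Ca^{-1/2}+C(1-p_a^2)^k .
\]
Thus the oscillation of $g_x$ tends to zero. By (\ref{markov}), the intervals $[\inf g_x,\sup g_x]$ are nested for $x\geq1/\eta$. They therefore shrink to a point.
\end{proof}

\subsection{Identification of the L\'evy measure}\label{Id}

We now show that the free solution produces bursts of each sign at rate $\Lambda$.

\begin{proposition}\label{block}
As $R\to\infty$ through good integers, uniformly in $x\in[R^5,R^{15}]$,
\[
\frac xR\,\EE F\big(1_{[0,R]}X/x\big)\longrightarrow\Lambda\,\big[\mathbf n_{b_+}(F)+\mathbf n_{b_-}(F(-\,\cdot))\big].
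\]
\end{proposition}

\begin{proof}
Put $U^\pm=\M(X^\pm)$. The process $M=U^+-U^-=\M(X)$ is a martingale.

\smallskip\noindent\emph{Step 1: the two signs do not coexist.} We use a product of two orthogonal masses, a device familiar from mutually catalytic branching \cite{DP}. Let $\psi$ be convex and $\mathcal C^2$, equal to $0$ on $\R_-$ and to $x-1$ on $[2,\infty)$. Put $\tilde U^\pm=\M(\psi(\pm X))$. By (\ref{convex}),
\[
d\tilde U^\pm\leq C\,dt\pm\psi'(\pm X)\sigma(X)\,dB .
\]
Since $\psi'(X)\psi'(-X)=0$, the drift of $\tilde U^+\tilde U^-$ is at most $C(\tilde U^++\tilde U^-)$. Moreover $0\leq U^\pm-\tilde U^\pm\leq C\sqrt R$ on $[0,R]$. For every stopping time $S\leq R$ we deduce
\begin{equation}\label{prod}
\EE U_S^\pm\leq CR,\qquad\EE[U^\pm_R\,|\,\F_S]\leq U_S^\pm+CR,\qquad\EE[U_S^+U_S^-]\leq CR^2 .
\end{equation}
Let $y=R^3$, $\tau=\inf\{t:|M_t|=y\}$ and $\Omega_\pm=\{\tau\leq R,\ M_\tau=\pm y\}$. On $\Omega_\pm$ we have $U_\tau^\pm\geq y$. So $\PP(\Omega_\pm)\leq CR/y$, and
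\begin{equation}\label{wrong}
\EE\big[U_\tau^\mp+U_R^\mp+R;\,\Omega_\pm\big]\leq CR^2/y\leq C .
\end{equation}

\smallskip\noindent\emph{Step 2: the rate of bursts.} On $\{\tau>R\}$, either $U^+_R\leq2y$ or $U_R^-\geq y$. By (\ref{good}) and (\ref{prod}),
\[
\EE[U_R^+;\,\tau>R]\leq\EE[U_R^+\wedge2y]+\EE[U_R^+U_R^-]/y\leq CR^{2/3}.
\]
Optional stopping gives $\EE[U^+_R;\Omega_+]=y\PP(\Omega_+)+\EE[U_R^-;\Omega_+]$. With (\ref{wrong}), we obtain $\EE U_R^+=y\PP(\Omega_+)+O(R^{2/3})$. The same holds for the other sign, so
\begin{equation}\label{rate}
y\,\PP(\Omega_\pm)/R\longrightarrow\Lambda .
\end{equation}

\smallskip\noindent\emph{Step 3: linearization.} If $|X|$ reaches $\eta x$ before time $\tau\wedge R$, then both $U^+$ and $U^-$ are at least $\eta x-y$ at that moment. By (\ref{prod}) this has probability at most $CR^2/x^2=o(R/x)$. We may therefore replace $1_{[0,R]}X$ by $1_{[\tau,R]}X$, and work on $\Omega_+\cup\Omega_-$.

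On $\Omega_+$, define $Z=yX^+/U_\tau^+$ on $[0,\tau]$, and continue it by $d\M(Z)=b_+Z\,dB$. Then $\M_\tau(Z)=y$. Given $\F_\tau$, the process $Z_{\tau+\cdot}$ has the law of $yZ^\mu$ for some probability measure $\mu$.

The difference $D=X-Z$ satisfies $\M_\tau(|D|)=2U_\tau^-$. After $\tau$ we have $d\M(D)=(\sigma(X)-b_+Z)\,dB$. Since $Z\geq0$, assumption (M) gives $|\sigma(X)-b_+Z|\leq C\jb D$. By (\ref{convex}), $\M_t(\jb D-1)+C(R-t)$ is a nonnegative supermartingale on $[\tau,R]$. Using (\ref{wrong}) we get, for $a\geq2$,
\[
\PP\Big(\Omega_+,\ \sup_{[\tau,R]}|D|>a\Big)\leq\frac Ca,\qquad\EE\big[\M_R(|D|);\Omega_+\big]\leq C .
\]
The first bound, with (\ref{a1}) and (\ref{cont}) for $\delta=R^{-1/2}$, gives
\[
\EE\Big[\big|F(1_{[\tau,R]}X/x)-F(1_{[\tau,R]}Z/x)\big|;\Omega_+\Big]\leq\frac{C\delta R}x+\frac C{\delta x}=o(R/x).
\]
The second bound, with (\ref{good}) and the maximal inequality for $\M(Z)$, gives
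\[
\PP\Big(\Omega_+,\ \sup_{t\geq R}Z_t>\eta x\Big)\leq\EE\Big[1\wedge\frac{\M_R(|X|)+\M_R(|D|)}{\eta x};\Omega_+\Big]\leq\frac{CR^{2/3}}x .
\]
So we may replace $1_{[\tau,R]}X$ by $1_{[\tau,\infty)}Z$. The contribution of $\Omega_+$ is then
\[
\frac yR\,\EE\big[g_{x/y}(\mu);\Omega_+\big]+o(1).
\]
It tends to $\Lambda\mathbf n_{b_+}(F)$ by (\ref{rate}) and Proposition \ref{burst}. On $\Omega_-$ we argue in the same way with $-X$.
\end{proof}

Put $S_R=\int_0^RX_t\,dt$. Suppose that $\Psi$ vanishes on some interval $[-r,r]$ with $r>0$, and write $F_\eta$ for the functional (\ref{Fdef}). The arguments of $\Psi$ in $\Psi(S_R/x)$ and in $F_\eta(1_{[0,R]}X/x)$ differ by at most $x^{-1}\int_0^R|X|\wedge\eta x$. Both quantities vanish unless $\int_0^R|X|>rx$. By (\ref{a2}),
\[
\frac xR\,\EE\big|\Psi(S_R/x)-F_\eta(1_{[0,R]}X/x)\big|\leq C\eta^{1/12},
\]
with $C$ independent of $\eta$. Hence $\frac xR\EE\Psi(S_R/x)$ has a limit $\nu(\Psi)$ in the regime of Proposition \ref{block}. This defines a measure $\nu$ on $\R\setminus\{0\}$, and no mass escapes to infinity, by (\ref{a2}). Replacing $x$ by $ax$ shows that $\nu(\Psi(\cdot/a))=\nu(\Psi)/a$ for $a>0$. So $\nu$ has density $c^\pm y^{-2}$ on $\R_\pm$, for some finite $c^\pm\geq0$, and
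\begin{equation}\label{tail}
\frac xR\,\PP(\pm S_R>x)\longrightarrow c^\pm .
\end{equation}
Fix now one such $\Psi\geq0$ which vanishes on $\R_-$ and satisfies $\int\Psi(y)y^{-2}dy=1$. Applying the above to $\Psi$ and to $\Psi(-\,\cdot)$ gives
\begin{equation}\label{cpm}
c^\pm=\lim_{\eta\to0}\Lambda(\sigma)\,\mathbf n_{b_\pm}(F_\eta).
\end{equation}

\subsection{Convergence}\label{Conv}

In this section, equations with a coefficient of type (M) are driven by a cylindrical process $\mathbf B$, as in Section \ref{Tight}.

\begin{proposition}\label{approx}
Let $\sigma$ be of type (M). For each large $n$ there are a number $a(n)$ and a process $\check X$, which is a function of $\mathbf B$, with the following properties as $n\to\infty$.
\begin{enumerate}
\item We have $\int_0^{nT}|\check X|=O_\PP(n\log n)$ and $n^{-1}\int_0^{nt}(\check X-a(n))\Rightarrow L_t$, where $L$ is $1$-stable with the weights of (\ref{tail}).
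\item Let $X$ solve (\ref{R}), and let $\tau\leq nT$ be a stopping time such that $|H|([0,\tau])\leq Cn^{3/4}$. Then $n^{-1}\int_0^\tau|X-\check X|\to0$ in probability.
\end{enumerate}
If $\sigma$ is of type (S) with zero $v$, the same holds with $\check X\equiv a(n)=v$ and $L=0$.
\end{proposition}

\begin{proof}
For type (S), the process $X-v$ solves (\ref{L}), with Brownian motion $\int\operatorname{sgn}(X-v)\,dB$ (where $\operatorname{sgn}0=1$) and input $H-v\M(1)$. Cut the input at time $\tau$ and apply (\ref{cor}) with $x=n$.

For type (M), choose a good $R\in[n^{1/10},2n^{1/10}]$. On each block $[jR,(j+1)R)$, let $\check X$ be the free solution started at time $jR$ with zero past. The blocks are independent and identically distributed. By (\ref{a1}), $|\check X|\leq R^{20}$ on $[0,nT+R]$ with probability tending to one, and $\int_0^{nT+R}|\check X|=O_\PP(n\log n)$.

By (\ref{tail}) and (\ref{a2}), for all $y,\delta>0$,
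\[
\frac nR\,\PP(\pm S_R/n>y)\to\frac{c^\pm}y,\qquad\frac nR\,\EE\big[(S_R/n)^2;\,|S_R|\leq\delta n\big]\leq\frac{R^3}n+C\delta .
\]
For an array with i.i.d.\ rows, convergence of the tails and negligibility of the truncated second moments imply that the partial sums, centred by truncated means, converge in the Skorokhod space to the corresponding L\'evy process \cite[Theorem 7.1]{Resnick}. We therefore set
\[
a(n)=R^{-1}\,\EE[S_R;\,|S_R|\leq n],
\]
which is $O(R)$ by (\ref{a2}). The partial sum process differs from $n^{-1}\int_0^{nt}(\check X-a(n))$ by at most $n^{-1}\int(|\check X|+|a(n)|)$, the integral being over the block containing $nt$. This error tends to zero in probability, for each $t$ and in $L^1(0,T)$. The first assertion follows.

The process $\check X$ solves (\ref{R}) with an input which erases the memory at the end of each block. Precisely, the contribution of block $j$ to the input is the restriction of $d\M(1_{[jR,(j+1)R)}\check X)$ to $[(j+1)R,\infty)$. It is known at time $(j+1)R$, and its total variation is at most a copy of $\M_R(|X|)$, with $X$ here the free solution. Delete the contributions of the blocks on which $|\check X|$ exceeds $R^{20}$. With probability tending to one, this changes nothing before time $nT$. Since $R$ is good, the remaining input has mean variation at most $CnR^{-1/3}\leq Cn^{29/30}$ on $[0,nT]$.

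Thus, with probability tending to one, the difference $X-\check X$ in the second assertion coincides on $[0,\tau]$ with a solution of (\ref{L}) whose input has mean variation at most $Cn^{29/30}$. We conclude by (\ref{cor}) with $x=n$.
\end{proof}

\begin{proof}[Convergence in Theorem \ref{T4}]
Apply Proposition \ref{approx} with $H=0$ and $\tau=nT$. To estimate $a(n)$, consider $(2n)^{-1}\int_0^{2n}X$. Centred by $a(2n)$ it converges in law to $L_1$. Centred by $a(n)$ it converges to $L_2/2$, which has the law of $L_1+(c^+-c^-)\log2$. Hence $a(2n)-a(n)\to(c^+-c^-)\log2$. Since $a$ is locally bounded, $a(n)=(c^+-c^-+o(1))\log n$.
\end{proof}

\begin{proof}[Convergence in Theorem \ref{T1}]
Drive the sites of type (M) by independent cylindrical processes. This does not change the law of $u^\kappa$. With the notation of Proposition \ref{reduc}, let
\[
\tau=nT\wedge\inf\Big\{t:\sum_j\int_0^t|X^j_s|\,ds\geq n^{5/4}\Big\}.
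\]
By (\ref{input}), $|H^i|([0,\tau])\leq Cn^{3/4}$. Proposition \ref{approx} gives $n^{-1}\int_0^\tau|X^i-\check X^i|\to0$ in probability for each $i$. It follows that $\sum_j\int_0^\tau|X^j|=O_\PP(n\log n)$, so $\PP(\tau=nT)\to1$. The $\check X^i$ are independent, and the first assertion of Proposition \ref{approx} gives the joint convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $L^{\kappa,j}_t=\int_0^t(V^j-a_j(\kappa))\,ds$. By Lemma \ref{kernels} and an integration by parts, on $[0,T]\times\mathcal K$,
\begin{align*}
u^\kappa&=e^{t\D}u_0+\sum_jP_j^\kappa*(V^j-h^j)\\
&=\Big(e^{t\D}u_0-\sum_jP^\kappa_j*h^j\Big)+\sum_ja_j(\kappa)\,P_j^\kappa*1+\sum_j\partial_tP_j^\kappa*L^{\kappa,j}.
\end{align*}
The first term converges uniformly to $e^{t\D_*}u_0$, because $h^j_t\to e^{t\D}u_0(z_j)$ uniformly. In the second we may replace $P_j^\kappa$ by $P_j$, at a cost $O(\kappa\log(1/\kappa))$. The $L^{\kappa,j}$ converge jointly in law in $L^1(0,T)$. So the third term converges in law, for the uniform norm, to $\sum_j\partial_tP_j*L^j=\sum_jP_j*dL^j$.
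\end{proof}

\subsection{On the weights $c^\pm$}\label{Const}

The next proof adapts the Brownian hitting time argument of Dunlap and Mukherjee \cite{DM} to time averages.

\begin{proposition}\label{cauchy}
Let $X$ be the free solution for $\sigma(x)=b\sqrt{x^2+\rho^2}$. Then $n^{-1}\int_0^nX$ converges in law to the centred Cauchy distribution with scale $\rho$.
\end{proposition}

\begin{proof}
Write the noise as $bX\,dB+b\rho\,dB'$, with $B'$ independent of $B$. Iterating the variation of constants formula gives $X_t=b\rho\int_0^tZ_{s,t}\,dB'_s$, where $Z_{s,t}$ is built from $B$ with $\beta\equiv b$. Given $B$, the variable $\int_0^nX$ is thus centred Gaussian with variance
\[
\rho^2b^2\int_0^n\Big(\int_s^nZ_{s,t}\,dt\Big)^2ds .
\]
The series defining $Z_{s,t}$ is symmetric under time reversal. So this variance has the law of $\rho^2A_n$, where $A_t=b^2\int_0^tW^2$ and $W_t=\int_0^tZ_{s,t}\,ds$.

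The process $W$ solves (\ref{L}) with $H_t=t$. By the Dubins-Schwarz theorem,
\[
\M_t(W)=t+\tilde B_{A_t}
\]
for a Brownian motion $\tilde B$. Let $\zeta_a$ be the hitting time of $-a$ by $\tilde B$. Since $\M_t(W)>0$ for $t>0$, we have $A_n\leq\zeta_n$.

On the other hand, (\ref{cor}) gives $\int_0^nW=O_\PP(n\log n)$, and therefore $\int_0^n\M_t(W)\,dt=O_\PP(n^{3/2}\log n)$. Fix $\delta\in(0,1/2)$. With probability tending to one, there is $t\in[(1-\delta)n,n]$ with $\M_t(W)\leq\delta n$, and then $A_n\geq\zeta_{(1-2\delta)n}$. Hence $A_n/n^2$ converges in law to $\zeta_1$. It remains to recall that $\EE e^{-\theta^2\rho^2\zeta_1/2}=e^{-\rho|\theta|}$.
\end{proof}

Comparing with Section \ref{Conv}, we find that $c^\pm=\rho/\pi$ and $a(n)\to0$ for this coefficient.

\begin{proof}[Proof of Theorem \ref{T3}]
The process $X^i-v$ solves (\ref{R}) with a coefficient as in Proposition \ref{cauchy}. Its input $H^i-v\M(1)$ still satisfies (\ref{input}). Use this process in place of $X^i$ in the proof of Theorem \ref{T1}.
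\end{proof}

\begin{proof}[End of the proof of Theorems \ref{T1} and \ref{T4}]
Write $\Lambda_b=\Lambda(b\jb\cdot)$. For $\sigma=b\jb\cdot$, formula (\ref{cpm}) reads
\[
\frac1\pi=\lim_{\eta\to0}\Lambda_b\,\mathbf n_b(F_\eta).
\]
Hence $\Lambda_b>0$ and $\mathbf n_b(F_\eta)\to1/(\pi\Lambda_b)$, for every $b>0$. Inserting this in (\ref{cpm}) proves (\ref{weights}) for every $\sigma$ of type (M).

To see that $\Lambda(\sigma)>0$, choose $b>0$ such that $\sigma\geq2b\jb\cdot$. The function $\varsigma=(\sigma^2-b^2\jb\cdot^2)^{1/2}$ is Lipschitz. Write the noise of the free solution as
\[
bX\,dB+b\,dB'+\varsigma(X)\,dB''
\]
with three independent Brownian motions. Conditioning on $(B,B')$ removes the last integral, so $\EE[X\,|\,B,B']$ is the free solution for $b\jb\cdot$. Jensen's inequality gives $\Lambda(\sigma)\geq\Lambda_b>0$. Thus $c^\pm>0$.

Finally, for $\sigma=b\jb\cdot$, inequality (\ref{convex}) gives $\EE\M_t(\jb X-1)\leq b^2t/2$. Hence $2\Lambda_b\leq b^2/2$.
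\end{proof}

\section{Examples}\label{Ex}

Consider first the potassium channels of the Morris-Lecar model of \cite[Section 4]{GT2}, without calcium current or stimulus. A channel opens at rate $\alpha_{\mathrm K}/\e$ and closes at rate $\beta_{\mathrm K}/\e$, where $\alpha_{\mathrm K},\beta_{\mathrm K}$ are Lipschitz and bounded between positive constants. Formula (\ref{var}) gives
\[
\gamma(x)^2=d_{\mathrm K}(x)\,(v_{\mathrm K}-x)^2,\qquad d_{\mathrm K}=\frac{2c_{\mathrm K}^2}{N^2}\,\frac{\alpha_{\mathrm K}\beta_{\mathrm K}}{(\alpha_{\mathrm K}+\beta_{\mathrm K})^3}.
\]
This is of type (S), so each channel clamps the Langevin potential at $v_{\mathrm K}$. For instance, take one channel at $z=1/2$, with constant rates and mean conductance $\bar c$. The equilibrium of the averaged equation (\ref{aver}) has the value $v_{\mathrm K}\,\bar c/(4+\bar c)$ at $z$. The limit of the Langevin equation has the value $v_{\mathrm K}$ there, however small $\bar c$ and $\e$ are.

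Suppose next that each site carries two independent two-state channels, one for sodium and one for potassium, with $v_{\mathrm{Na}}\neq v_{\mathrm K}$. The pair is a channel with four states, and
\[
\gamma(x)^2=d_{\mathrm{Na}}(x)\,(v_{\mathrm{Na}}-x)^2+d_{\mathrm K}(x)\,(v_{\mathrm K}-x)^2 .
\]
With saturating rates this is of type (M). With constant rates, Theorem \ref{T3} applies with
\[
v=\frac{d_{\mathrm{Na}}v_{\mathrm{Na}}+d_{\mathrm K}v_{\mathrm K}}{d_{\mathrm{Na}}+d_{\mathrm K}},\qquad\rho=\frac{\sqrt{d_{\mathrm{Na}}d_{\mathrm K}}}{d_{\mathrm{Na}}+d_{\mathrm K}}\,|v_{\mathrm{Na}}-v_{\mathrm K}| .
\]
Let $t>0$, let $x\in(0,1)$ be different from the $z_i$, and put $w=\sum_i\int_0^tP_i(s,x)\,ds$. Then $u_t^\kappa(x)$ converges to a Cauchy variable with median $e^{t\D_*}u_0(x)+vw$ and scale $\rho w$. This limit has no mean, whereas the potential of the PDMP is bounded.

\appendix

\section{Proof of Lemma \ref{kernels}}

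We denote Laplace transforms by a hat.

\medskip\noindent\emph{Part 1.} We use the Mori-Zwanzig projection. Let $e=\varphi/\|\varphi\|_{L^2}$, and let $\mathrm{pr}$ be the orthogonal projection of $L^2(\R)$ onto $e^\perp$. The operator $A=\mathrm{pr}\,\partial_x^2\,\mathrm{pr}$ differs from $\partial_x^2$ by a bounded symmetric operator. It is therefore self-adjoint, and it is nonpositive. Put $w=\mathrm{pr}\,e''$, which is not zero, and $q=\|e'\|^2_{L^2}$.

Write $e^{t\partial_x^2}e=p(t)e+y_t$ with $y_t\perp e$. Then $p'=-qp+(w,y)$ and $y'=Ay+pw$. Hence $p'=K*p-qp$, where $K(t)=(w,e^{tA}w)$ is continuous, positive and nonincreasing. Since $p(t)\sim ct^{-1/2}$ at infinity,
\[
q-\hat K(\lambda)=1/\hat p(\lambda)-\lambda\sim c'\sqrt\lambda\qquad(\lambda\to0).
\]
So $\int K=q$, and the Laplace transform of $\bar K$ is equivalent to $c'\lambda^{-1/2}$. Karamata's Tauberian theorem and the monotone density theorem give $\bar K(t)\sim c''t^{-1/2}$, and then $K(t)\sim\frac12c''t^{-3/2}$.

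\medskip\noindent\emph{Part 2.} We work in a half-plane $\operatorname{Re}\lambda\geq\lambda_0\geq1$. An analytic function which is $O(e^{-c\sqrt{|\lambda|}})$ there is the Laplace transform of a smooth function vanishing for $t\leq0$. By the inversion formula, this function and its derivative are bounded on $[0,T]$ by a multiple of the implied constant.

The Green function of $\lambda-\D$ is
\[
G_\lambda(x,y)=\frac1{2\sqrt\lambda}\sum_{m\in\mathbb Z}\Big(e^{-\sqrt\lambda|x-y+2m|}-e^{-\sqrt\lambda|x+y+2m|}\Big).
\]
It follows that $\hat{\mathbf k}^\kappa=\hat k^\kappa\,\mathrm{Id}+O(e^{-c\sqrt{|\lambda|}})$, uniformly in small $\kappa$. Moreover
\[
\hat k^\kappa(\lambda)=\frac1{2\pi}\int_\R\Big|\int e^{\mathrm i\kappa\xi x}\varphi(x)\,dx\Big|^2\frac{d\xi}{\lambda+\xi^2}.
\]
For fixed $\lambda$ the integrand stays in one quadrant. Keeping only $|\xi|\leq1$ gives $|\hat k^\kappa|\geq c/|\lambda|$. For $\lambda_0$ large, $\hat{\mathbf k}^\kappa$ thus has an inverse of norm $O(|\lambda|)$, and
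\[
\hat\Gamma^\kappa:=(\hat{\mathbf k}^\kappa)^{-1}-(\hat k^\kappa)^{-1}\mathrm{Id}=O\big(|\lambda|^2e^{-c\sqrt{|\lambda|}}\big).
\]
Multiplying by $\hat k^\kappa\hat{\mathbf k}^\kappa$ gives the required identity.

\medskip\noindent\emph{Part 3.} Define
\[
\hat P^\kappa_j(\lambda,x)=\sum_iG_\lambda\phi_i(x)\,\big((\hat{\mathbf k}^\kappa)^{-1}\big)_{ij}.
\]
This makes sense also for $\kappa=0$, with $\phi_i=\delta_{z_i}$. In that case the function solves $\lambda P=P''$ off the $z_i$, equals $1$ at $z_j$, and vanishes at the other sites and at $0$ and $1$. So it is $\hat P_j$.

The kernel $G_\lambda$ is Lipschitz uniformly in $\lambda$, hence $\hat{\mathbf k}^\kappa-\hat{\mathbf k}^0=O(\kappa)$. For $x\in\mathcal K$ we have $G_\lambda(x,z_i)=O(e^{-c\sqrt{|\lambda|}})$ and $G_\lambda\phi_i(x)-G_\lambda(x,z_i)=O(\kappa e^{-c\sqrt{|\lambda|}})$. Therefore $\hat P_j^\kappa-\hat P_j=O(\kappa|\lambda|^2e^{-c\sqrt{|\lambda|}})$, and the claim follows by inversion. \qed

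\end{document}
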